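\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\eps}{\varepsilon}
\newcommand{\Track}{\textsc{Track}}
\newcommand{\Spec}{\textsc{Speculate}}
\newcommand{\Harv}{\textsc{Harvest}}
\newcommand{\Rot}{\textsc{Rotate}}

\title{Online Prediction in Sub-logarithmic Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an algorithm for online learning with $n$ experts over $T$ days that keeps $\poly(\log n,\log\log T)$ bits of memory and has regret $T^{o(1)}(\sqrt{nT}+T^{2/3})$ against an oblivious adversary. It has read-only access to the date and to a random string. The algorithm of Peng and Zhang (SODA 2023) uses $n^{\delta}\log^4(nT)$ bits, and its improvement by Peng and Rubinstein (FOCS 2023) uses $\polylog(nT)$ bits, so the dependence on $T$ drops exponentially.

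More generally, we attain the optimal regret, up to a factor $T^{o(1)}$, for every memory size above $\poly(\log n,\log\log T)$, both with and without the read-only access. In particular, when every stored bit is charged, $\frac12\log_2T+\polylog(n)$ bits suffice for regret $\sqrt n\,T^{1/2+o(1)}$, and the constant $\frac12$ is the best possible.

The algorithm rests on a dichotomy. Either a cumulative loss can be approximated in very little space, or it moves in bursts, and betting on the bursts earns more than the approximation error costs.
\end{abstract}

\section{Introduction}
In prediction with expert advice, a learner follows one of $n$ experts on each of $T$ days and then learns their losses, which lie in $[0,1]$. Its \emph{regret} is its total loss minus that of the best single expert. Multiplicative weights achieves the optimal regret $O(\sqrt{T\log n})$ by keeping one counter per expert \cite{AHK12}.

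Srinivas, Woodruff, Xu and Zhou \cite{SWXZ22} asked how much of this memory is needed, and showed that $S$ bits force regret $\widetilde\Omega(\sqrt{nT/S})$. Peng and Zhang \cite{PZ23} gave the first algorithm with sub-linear space and sub-linear regret on worst-case losses. For $\delta\in(0,1]$ it has regret $\widetilde O(n^2T^{2/(2+\delta)})$ and uses $O(n^\delta\log^4(nT))$ bits. Peng and Rubinstein \cite{PR23} then obtained regret $\widetilde O(\sqrt{nT/S})$ for all $\polylog(nT)\le S\le n$.

These results reduce the number of counters, but each counter still has about $\log T$ bits. This looks hard to avoid, since even the majority of $T$ random signs takes $\Omega(\log T)$ bits to compute in a stream \cite{BGW20}. We therefore ask:
\begin{center}
\emph{How must memory grow with $T$? Is regret $T^{1-\Omega(1)}$ possible with $o(\log T)$ bits?}
\end{center}

\subsection{Our results}
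Below $\log T$ bits an algorithm cannot store the date, so two conventions must be distinguished (Definition~\ref{def:model}). A \emph{stationary} algorithm has only its memory and fresh coins. A \emph{clocked} algorithm may also read the date and a random string fixed in advance. Neither of these carries information about the losses. A clocked algorithm is a distribution over read-once branching programs, the class to which communication lower bounds for streaming apply. Logarithms are base $2$.

\begin{theorem}[Informal, see Theorem~\ref{thm:main}]\label{thm:intro}
Let $2\le n\le T$ and $S\ge\poly(\log n,\log\log T)$. With $S$ bits of memory one can achieve, with high probability against an oblivious adversary, regret
\begin{align*}
&T^{o(1)}\left(\sqrt{nT/S}+\sqrt T+T^{2/3}2^{-S/3}\right)&&\text{by a clocked algorithm,}\\
&T^{o(1)}\left(\sqrt{nT/S}+\sqrt T+T\,2^{-S}\right)&&\text{by a stationary algorithm.}
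\end{align*}
\end{theorem}

Here are three consequences for large $T$.
\begin{itemize}
\item For every fixed $\delta<1$, a clocked algorithm has regret $\sqrt n\,T^{2/(2+\delta)}$, the exponent of \cite{PZ23}, with $\poly(\log n,\log\log T)$ bits.
\item A stationary algorithm has the same regret with $(\frac{\delta}{2+\delta}+o(1))\log T+\polylog(n)$ bits.
\item A stationary algorithm has regret $\sqrt n\,T^{1/2+o(1)}$ with $\frac12\log T+\polylog(n)$ bits.
\end{itemize}

The first two terms in each bound are known to be necessary. So is the third, by a reduction from testing the bias of a coin. Hence both trade-offs are tight up to $T^{o(1)}$.

\begin{theorem}[Informal, see Theorem~\ref{thm:lower}]
With $S$ bits, clocked algorithms have regret $\Omega(T^{2/3}2^{-S/3})$ and stationary algorithms have regret $\Omega(T2^{-S})$.
\end{theorem}

\subsection{Technical overview}
Think of $k$ as a parameter much larger than $n$ and $\log T$, with $\log k=\poly(\log n,\log\log T)$.

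\subsubsection{Counting without a stack}
Suppose we want the running sum of a stream $x_t\in[-1,1]$. Arrange the days in a tree of blocks. Each block adds the outputs of its children in a rounded accumulator with $2k+1$ values. Without drift, it can absorb about $k^2$ children. Storing one accumulator per level takes about $\frac12\log T$ bits.

To save this memory, give every block a random label, and read a child \emph{only if its label equals the current value of its parent's accumulator}. While the child is being read, the parent's value can be forgotten, because the label records it. Each child is read with probability $1/(2k+1)$ whatever that value is, so the estimate is unbiased. Each level now multiplies time by about $k^3$ and error by about $k^2$. This gives the exponent $2/3$.

\subsubsection{Profiting from failure}
Accumulators overflow when the stream has bursts. We estimate the overflow separately, with small relative error. The error of the counter is then a tiny fraction of the total size of the bursts. A second procedure picks one level at random and bets on momentum within its blocks. It loses essentially nothing, and at the right level it earns a $1/\polylog(T)$ fraction of that total. This pays for the error.

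\subsubsection{From two experts to many}
A baseline strategy takes the experts as incumbents in cyclic order, and moves on once it has beaten the incumbent by a margin. Thus every expert falls behind the baseline in some period of each cycle, and no expert gets very far ahead in any period. We merge each expert with the baseline so that it avoids its bad periods. The merged expert is better than the original by a margin per cycle, so it suffices to compete with the merged experts to relative accuracy $1/k$. The algorithm of \cite{PR23}, restarted every $\poly(k)$ periods, does this in $\polylog(k)$ bits.

\subsection{Compared with Peng \& Zhang and Peng \& Rubinstein}
\paragraph{Upper bound}
Theorem~\ref{thm:intro} lowers the memory threshold of \cite{PR23} from $\poly(\log n,\log T)$ to $\poly(\log n,\log\log T)$. The gain is for long horizons, for example when $n$ is fixed and $T$ grows. If $T\le2^{\polylog n}$ the thresholds have the same form and we claim no improvement. Whenever \cite{PR23} applies, its polylogarithmic overhead is smaller than our $T^{o(1)}$. We use its algorithm as a subroutine. Merging each expert with a baseline to reduce the width is an idea of \cite{PZ23}.

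\paragraph{Lower bound}
The lower bounds of \cite{PZ23,PR23} concern adaptive adversaries, which we do not study. Those in Section~\ref{sec:lower} use i.i.d.\ losses. They adapt known arguments and are included to show that our algorithms are tight.

\subsection{Related work}
\paragraph{Memory-efficient online learning}
Aamand et al.\ \cite{ACNS23} improved the exponent of \cite{PZ23} to $1/(1+\delta)$. Braverman et al.\ \cite{BGWWZ26} treat sliding windows and bandit feedback in $\polylog(nT)$ space.

\paragraph{Finite-state learning}
For binary prediction against the two constant experts, $m$ states give asymptotic average regret $\Theta(1/m)$ \cite{MF04}. For $n$ experts, Lu and Lu \cite{LL11} obtain regret $\widetilde O(m+T/m)$ with $m^{n-1}$ states. Their matching lower bound does not extend to randomized memory updates against an oblivious adversary, as \cite{PZ23} already shows.

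\paragraph{The coin problem}
Hellman and Cover \cite{HC70} studied stationary tests for the bias of a coin. For clocked tests, Braverman, Garg and Zamir \cite{BGZ21} showed that the memory jumps from $O(\log\log T)$ to $\Omega(\log T)$ bits at bias $T^{-1/3}$. Their upper bound evaluates a recursive majority without a stack, and it inspired our counter. Their input is i.i.d.\ and their output is one decision, whereas we must predict on every day of an arbitrary sequence.

\paragraph{Other ingredients}
We use approximate counting in the style of Morris \cite{Mor78}. Starting with tiny stakes, so as to lose almost nothing to a default strategy, is familiar from \cite{EKMW08,KP11}.

\subsection{Organization}
Section~\ref{sec:prelim} fixes the model and the tools. Section~\ref{sec:block} builds a procedure for comparing two strategies, and Section~\ref{sec:full} derives the main theorem from it. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:con} lists open questions.

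\section{Preliminaries}\label{sec:prelim}
\paragraph{Notations}
We write $[n]=\{1,\dots,n\}$ and $x(I)=\sum_{t\in I}x_t$. The $i$-th unit vector is $\mathbf e_i$. The notation $\widetilde O$ hides factors polylogarithmic in the number of experts and the horizon.

\subsection{Online learning with expert advice}
\begin{definition}\label{def:model}
An oblivious adversary fixes $\ell_1,\dots,\ell_T\in[0,1]^n$ independently of all the randomness of the algorithm. An $S$-bit algorithm has states $M_t\in\{0,1\}^S$, with $M_1$ drawn independently of the losses. On day $t$ it draws $i_t\in[n]$ from a distribution determined by $M_t$. It then draws $M_{t+1}$ from a distribution determined by $(M_t,i_t,\ell_t)$. These rules may depend on $n,T,S$.

The algorithm is \emph{stationary} if the rules depend on nothing else. It is \emph{clocked} if they may also depend on $t$ and on a random string drawn before day $1$. Its regret is $\sum_t\ell_t(i_t)-\min_i\sum_t\ell_t(i)$.
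\end{definition}

As in \cite{PZ23}, the space bound is on the state carried from one day to the next.

\subsection{Algorithmic and mathematical tools}
\begin{lemma}[{\cite[Theorem 1.1]{PR23}}]\label{lem:PR}
For sufficiently large $n,T$ and $\polylog(nT)\le S\le n$, there is an algorithm with space $S$ whose regret against an oblivious adversary is $\widetilde O(\sqrt{nT/S})$ with probability $1-(nT)^{-\omega(1)}$.
\end{lemma}

\begin{lemma}[Freedman-type bound]\label{lem:conc}
Let $\zeta_1,\zeta_2,\dots$ be adapted to a filtration, with $|\zeta_s|\le b$, conditional means $\mu_s$ and conditional second moments $v_s$. Fix $L>0$ and $0<\theta\le1/b$. With probability at least $1-2e^{-L}$, all partial sums satisfy
\begin{equation}\label{eq:add}
\Big|\sum(\zeta_s-\mu_s)\Big|\le\theta\sum v_s+L/\theta .
\end{equation}
If the $\zeta_s$ are nonnegative, the choice $\theta=\eps/b$ with $\eps\in(0,1]$ gives
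\begin{equation}\label{eq:mult}
\Big|\sum\zeta_s-\sum\mu_s\Big|\le\eps\sum\mu_s+bL/\eps .
\end{equation}
\end{lemma}
\begin{proof}
Since $e^z\le1+z+z^2$ for $|z|\le1$, the processes $\exp(\pm\theta\sum(\zeta_s-\mu_s)-\theta^2\sum v_s)$ are supermartingales. Apply Ville's maximal inequality.
\end{proof}

\begin{lemma}[Markov chain tree theorem, see \cite{LR86}]\label{lem:tree}
In a finite irreducible Markov chain, the stationary probability of a state is proportional to the sum, over spanning trees directed toward that state, of the product of the transition probabilities on the tree.
\end{lemma}

\section{The building block}\label{sec:block}
In this section $x_t\in[-1,1]$ is the loss of a default strategy minus the loss of a challenger. Putting weight $p_t$ on the challenger gains $p_tx_t$ over the default. We want to collect almost all of any large advantage of the challenger, and to lose almost nothing otherwise.

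\paragraph{Parameters}
Let
\[
\sigma=\lceil\log(n\log T)\rceil,\qquad L=\lceil200\log T\rceil,\qquad\lambda=L^3,\qquad k=\lambda^\sigma .
\]
Until the proof of Theorem~\ref{thm:main}, the construction assumes $\log T\ge\sigma^{c_0}$ for a large absolute constant $c_0$. Then $\sigma$ and $L$ are large, and
\[
\sigma\le L,\qquad k\ge(n\lambda)^{10},\qquad\log k=O(\sigma^2),\qquad k^{100\sigma}\le T^{1/\sigma}.
\]
Fix integers $0\le K_0\le K$. Put $B_0=1$ and $w_0=k^{61\sigma}$, and for $j\ge1$ put
\[
s_j=\begin{cases}\lambda&j\le K_0,\\2k+1&j>K_0,\end{cases}\qquad
m_j=\frac{s_jk^2}{\lambda^2},\qquad B_j=m_jB_{j-1},\qquad g_j=s_jw_{j-1},\qquad w_j=kg_j .
\]
We assume $K>20\sigma$ and $B_K\le T$. The definitions give $K\le L$ and
\begin{equation}\label{eq:par}
k\le m_j\le\frac{k^3}L,\quad k\le\frac{w_j}{w_{j-1}}\le k^3,\quad\Big(\frac{w_j}{w_{j-1}}\Big)^2\ge\lambda^2m_j,\quad w_K=w_0B_K\Big(\frac{\lambda^2}k\Big)^K\le T^2 .
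\end{equation}
Below, \emph{with high probability} (w.h.p.) means outside certain bad events, each of probability at most $2e^{-L}$. There are fewer than $T^{10}$ of them in the whole paper, counting all runs of all procedures.

\paragraph{Blocks}
The days are divided into nested \emph{blocks} of levels $0,\dots,K$. After each day we draw an independent $h\in\{0,\dots,K\}$ with $\Pr[h\ge j]=1/B_j$, and the current blocks of levels at most $h$ end. This needs no memory. Blocks of level $0$ are days, and blocks of level $K$ are called \emph{episodes}. We regard the blocks of an episode as the nodes of a tree. A block of level $j$ has \emph{weight} $w_j$.

By the geometric tail bound, w.h.p.\ every level-$j$ block contains at most $LB_j/B_i$ blocks of level $i<j$. In particular it has at most $k^3$ children. By \eqref{eq:mult}, w.h.p.\ there are at most $2LT/B_K$ episodes. We condition on a partition with these properties and work inside one episode.

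\paragraph{Labels and predictability}
Each block of level $j-1$ has an independent \emph{label}. It is uniform in $[\lambda]$ if $j\le K_0$, and uniform in $\{-k,\dots,k\}$ otherwise. If $K_0<K$, the partition and the labels are part of the read-only string.

Each running copy of the counter \Track{} below occupies its own \emph{slot} in $[\lambda]$, and its coins are indexed by slots and blocks. Let $\mathcal F_t$ be generated by the labels and counter coins of the blocks that have ended by day $t$, together with all randomness of other kinds. The input of a run is \emph{predictable} if $x_t$, and whether the run includes day $t$, are $\mathcal F_{t-1}$-measurable. We set $x_t=0$ outside the run and write $X_t=\sum_{s\le t}x_s$.

\begin{theorem}\label{thm:block}
Let $D=k^{46}w_K$. There are a number $U\le D$ and a procedure \Harv{} that announces $p_t\in[0,1]$ before day $t$ and may emit one \emph{tick} after it. The procedure draws some levels at random, and its ticks do not depend on these draws. Suppose that its input is predictable, and that neither the input nor the interval of the run depends on these draws. Let $G_t$ be $U$ times the number of ticks by day $t$. Then w.h.p., on every day of the run,
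\[
\sum_{s\le t}p_sx_s\ge(1-1/k)\,G_t-T^{-100}\qquad\text{and}\qquad X_t\le G_t+D .
\]
Both $G_t$ and $p_{t+1}$ are $\mathcal F_t$-measurable. Up to $\sigma+1$ simultaneous runs use $K_0\log(3\lambda k)+O(\sigma^5)$ bits in total. The implementation is clocked, and it is stationary if $K_0=K$.
\end{theorem}

\subsection{The algorithm}
For $20\sigma<j\le K$ let $d_j=10w_{j-5}$ and $r_j=w_j/w_{j-5}$. Thus $k^5\le r_j\le k^{15}$.

\paragraph{The counter $\Track(j)$}
This procedure runs inside one level-$j$ block. It maintains an integer $Z$, initially $0$, such that $d_jZ$ approximates $X_t$. Let $j_0=j-20\sigma$.

Every block $J$ of level $i\in[j_0]$ has an accumulator $A_J\in\{-k,\dots,k\}\cdot g_i$, initially $0$. Its final value is $Y_J$. For a day $t$ put $Y_{\{t\}}=x_t$. A child $J'$ of $J$ is \emph{selected} if its label equals
\[
\text{the slot of the counter, when }i\le K_0;\qquad\text{the value of }A_J/g_i\text{ as }J'\text{ begins, when }i>K_0 .
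\]
Blocks that end on the same day are processed from the bottom up. When a selected child $J'$ ends, it sends the \emph{increment} $\operatorname{sign}(Y_{J'})g_i$ with probability $|Y_{J'}|/w_{i-1}$. In all other cases the increment is $0$. The increment is added to $A_J$, unless this would make $|A_J|>w_i$. In that case $A_J$ stays unchanged and the increment is a \emph{spill} of $J$.

This defines $A_J$ for all blocks, but only some accumulators are computed. Level $j_0$ is a \emph{checkpoint}. Below a checkpoint $c$, the next one is the largest $i\ge1$ with $j_0-i>\frac54(j_0-c)$, if there is one. There are $O(\log K)=O(\sigma)$ checkpoints. The lowest checkpoint $c(i)\ge i$ satisfies
\begin{equation}\label{eq:check}
5\,(c(i)-i)\le j_0-i .
\end{equation}
A block of level in $[j_0]$ is \emph{live} if its level is a checkpoint, or if it is selected and its parent is live. The counter computes the accumulators of the live blocks. It can do so because every selected child of a live block is live or is a day.

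A spill of a live block of level $i$ is \emph{recorded}, with value $g_{j_0}$, with probability $g_is_{i+1}\cdots s_{c(i)}/g_{j_0}\le1$. Recorded values wait in a buffer and are \emph{released} when the current block of level $c(i)$ ends. Let $V^+$ and $V^-$ be the total values released for positive and negative spills, and put
\[
\widehat X=V^+-V^-+\sum_{J\text{ ended, of level }j_0}Y_J .
\]
At the end of each day the counter does the following.
\begin{enumerate}
\item If $V^++V^->k^5w_j$, it halts.
\item Otherwise, if $|\widehat X-d_jZ|\ge d_j$, it moves $Z$ by one toward $\widehat X/d_j$. It halts if this was move number $r_j^2/\lambda$.
\end{enumerate}
Because of the buffers, $Z_t$ and the decision to halt depend only on blocks that have ended. So they are $\mathcal F_t$-measurable.

\paragraph{The bettor \Spec}
Draw a level $j$ uniformly from $\{20\sigma+1,\dots,K\}$ and let $H=\lfloor r_j/(30L)\rfloor$. In each level-$j$ block that meets the run, start a fresh $\Track(j)$ and go through \emph{stages} $h=1,\dots,L$. If stage $h$ begins with $Z=z_0$, the bet on day $t$ of the stage is
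\[
u_t=2^{h-L}(Z_{t-1}-z_0)/H\in[-1,1].
\]
The stage is complete when $|Z-z_0|=H$. Once stage $L$ is complete or the counter halts, bet $0$ for the rest of the block. The gain of \Spec{} is $\sum u_tx_t$.

\paragraph{The procedure \Harv}
Write $d=d_K$ and $r=r_K$, and set
\[
U=r^2d,\qquad\eta=d/U^2,\qquad y_0=L/\eta,\qquad P(y)=\min\{1,e^{\eta(y-y_0)}\}.
\]
The run is cut into \emph{segments}. Each segment starts a fresh $\Track(K)$ and, in another slot, a fresh \Spec. The segment ends when the former halts. A \emph{step} consists of $L^2$ consecutive segments. The procedure keeps a score $y$, initially $0$, and announces
\[
p_t=P(y)\,(1-1/k+u_t/k).
\]
At the end of a step let $v=d\sum(Z+2)$, where the sum is over the final values $Z$ of the $L^2$ counters that ended its segments. Set $y\leftarrow\max\{0,y+v\}$. If now $y\ge y_0+U$, subtract $U$ from $y$ and emit a tick.

\subsection{Analysis of the building block}
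\subsubsection{Memory bound}
\begin{proposition}[memory bound]\label{prop:mem}
The claims of Theorem~\ref{thm:block} about memory and implementation hold.
\end{proposition}
\begin{proof}
At most $2(\sigma+1)\le\lambda$ counters run at once. We store the labels of the current blocks of levels below $K_0$. Such a block is selected by at most one running counter, the one whose slot is its label. So, apart from checkpoints, one shared accumulator per level serves all counters. It is reset when a new counter takes over that slot. These labels and accumulators take at most $K_0\log(3\lambda k)$ bits.

Now fix a counter and one of its checkpoints $c$. The current live blocks whose level $i$ has $c(i)=c$ form a path descending from level $c$. We store the level of the last block on this path and the accumulators of its first and last blocks. We also store the counter's live accumulator at level $K_0$, if any. Every remaining live block $J$ has level $i>K_0$ and a selected current child. Hence $A_J$ is $g_i$ times the label of that child, which can be read from the date and the string. There is no such block when $K_0=K$. In that case the partition and the labels are drawn with fresh coins as needed.

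There are two buffers per checkpoint, one for each sign. A buffer may stop counting once it exceeds $k^5w_j$, since its release then halts the counter anyway. In units of $g_{j_0}$, the buffers, $V^\pm$ and $\widehat X$ are integers of size $k^{O(\sigma)}$, which take $O(\sigma^3)$ bits each. The other variables of the three procedures, including $y/d$, are integers of size $k^{O(1)}$. So we use $O(\sigma^4)$ further bits per counter.
\end{proof}

\subsubsection{Accuracy of the counter}
A block of level $i$ is \emph{wild} on day $t$ if it has a prefix $I$, ending by day $t$, with $|x(I)|>w_i/2$. Otherwise it is \emph{tame}. Blocks of level at most $20\sigma$ are always tame, since their length is at most $k^{60\sigma}$. Let $W_t(J)$ be the total weight of the wild blocks among $J$ and its descendants. It is nondecreasing in $t$.

\begin{lemma}[counter]\label{lem:track}
Run $\Track(j)$ on a predictable input inside a level-$j$ block $J^*$. Then w.h.p.:
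\begin{enumerate}[(i)]
\item $|X_t-d_jZ_t|\le2d_j$ on every day of the run, including the day on which it halts;
\item if it halts on day $t$, then $W_t(J^*)>kw_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Refine the filtration by revealing the label and coins of each block when it is processed. Just before the label of a child $J'$ of a level-$i$ block is revealed, the input on $J'$, the value $Y_{J'}$ and the parent's accumulator are all determined. So $J'$ is selected with conditional probability exactly $1/s_i$.

\emph{Sampling noise.}
The increment of $J'$ has conditional mean $Y_{J'}$ and second moment at most $g_i^2/s_i$. Call the increment minus $Y_{J'}$ a level-$i$ \emph{noise term}. Inside a block of level $l\ge i$, these second moments sum to at most
\[
L\frac{B_l}{B_{i-1}}\cdot\frac{g_i^2}{s_i}=L\frac{B_l}{B_i}\cdot\frac{w_i^2}{\lambda^2}\le Lw_l^2\lambda^{-2(l-i+1)},
\]
by \eqref{eq:par}. Apply \eqref{eq:add} with $1/\theta=w_l\lambda^{-(l-i+1)}\ge g_i$. All partial sums of level-$i$ noise in that block are then at most $2Lw_l\lambda^{-(l-i+1)}$ in absolute value. Summing over $i$, the accumulated noise is always at most
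\begin{equation}\label{eq:noise}
w_l/2\ \text{ in a block of level }l\le j_0,\qquad\text{and}\qquad4Lw_j\lambda^{-20\sigma-1}\le k^{-20}w_j\ \text{ in }J^* .
\end{equation}

\emph{Estimating the spills.}
Let $\Sigma^+$ and $\Sigma^-$ be the total sizes of the positive and negative spills so far, over all blocks, live or not. We claim that at the end of each day
\begin{equation}\label{eq:spill}
|V^\pm-\Sigma^\pm|\le k^{-21}(\Sigma^\pm+w_j).
\end{equation}
Fix a sign and a level $i$, and let $c=c(i)$. For $J$ of level $i$, let $F_J$ be the total size of its spills of that sign. For $J$ of level $l\in(i,c]$, let $F_J=s_l\sum F_{J'}$, summed over its selected children. A block has at most $k^3$ children, and $s_l\le k^2$. So by \eqref{eq:check}, every $F_J$ and every term $s_lF_{J'}$ is at most
\[
g_ik^{3+5(c-i)}\le k^3g_{j_0}=:b .
\]
For $i\le l\le c$, let $\Sigma_l$ be the sum of $F_J$ over the level-$l$ blocks inside ended level-$c$ blocks. Let $\Sigma_{c+1}$ be the value released for level-$i$ spills of this sign. With $\eps=k^{-22}$, inequality \eqref{eq:mult} gives
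\[
|\Sigma_l-\Sigma_{l-1}|\le\eps\Sigma_{l-1}+bL/\eps\qquad(i<l\le c+1).
\]
For $l\le c$ this holds because $F_{J'}$ is determined before the label of $J'$ is revealed. For $l=c+1$ use the filtration in which all labels are known from the start. Each recording coin is still fresh there, and the conditional means of the recorded values add up to $\Sigma_c$.

Chaining these inequalities gives $|\Sigma_{c+1}-\Sigma_i|\le k^{-21}\Sigma_i+k^{23}b$. The level-$i$ spills in the unfinished level-$c$ block total at most $g_ik^{3(c-i+1)}\le b$. Summing over $i$ proves \eqref{eq:spill}, because $k^{24}b\le k^{27-20\sigma}w_j\le k^{-21}w_j$.

\emph{Proof of (i).}
At each level, the accumulators plus the signed spills equal the final values of the level below plus the noise. Summing over the levels,
\[
X_t+\text{noise}=\sum_{J\text{ ended, of level }j_0}Y_J+\sum_{J\text{ unfinished}}A_J+\Sigma^+-\Sigma^- .
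\]
The unfinished blocks contribute at most $2w_{j_0}$ in absolute value. If rule 1 does not fire, \eqref{eq:spill} gives $\Sigma^++\Sigma^-\le2k^5w_j$. Together with \eqref{eq:noise} and \eqref{eq:spill} this yields
\[
|\widehat X_t-X_t|\le k^{-20}w_j+2w_{j_0}+3k^{-16}w_j\le k^{-15}w_j\le d_j/10 .
\]
So on such days $\widehat X$ changes by at most $0.3d_j$. By induction, $|\widehat X-d_jZ|$ is below $d_j$ at the end of each such day, and at most $0.3d_j$ just after a move. Thus $|X_t-d_jZ_t|\le1.1d_j$. On a day when rule 1 fires, $Z$ is unchanged and $X$ changes by at most $1$. This proves (i).

It also shows that each move requires $X$ to have changed by at least $d_j/2=5w_{j-5}$ since the previous move, or since the start.

\emph{Proof of (ii).}
Suppose that the counter runs on day $t$ and that $W:=W_t(J^*)\le kw_j$. We show that neither rule halts it. Wild and tame refer to day $t$.

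For a block $J$ of level $l\le j_0$, let $E_J$ be the signed sum of the spills of $J$, of its ended children and of their descendants. Let $o_J$ be the total size of the spills of $J$ itself. Both are $0$ for a day. After a child is processed,
\[
A_J+E_J=x(I)+\text{noise in }J,
\]
where $I$ is the union of the ended children. If $J$ is tame, the right side lies in $[-w_l,w_l]$ by \eqref{eq:noise}. A positive spill occurs only when $A_J=w_l$, so $E_J\le0$ just after it. Hence that spill decreased $|E_J|$ by its full size. The same holds for negative spills. Therefore, on day $t$,
\[
|E_J|+o_J\le\sum_{J'\text{ ended child}}|E_{J'}|+2o_J\cdot\mathbf 1[J\text{ is wild}],
\]
where the wild case is the triangle inequality. Sum this over all $J$. Every $|E_{J'}|$ on the right cancels against the same term on the left, so
\[
\Sigma^++\Sigma^-\le2\sum_{J\text{ wild}}o_J\le2k^3W\le2k^4w_j .
\]
By \eqref{eq:spill}, rule 1 does not fire.

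For rule 2, partition the days of $J^*$ up to $t$ into \emph{cells}. The cell of a day is its highest tame ancestor of level at most $j-5$, possibly the day itself. A cell of level below $j-5$ has a wild parent. So the cells have total weight at most $L(B_j/B_{j-5})w_{j-5}+k^3W$. On any interval inside a cell and up to day $t$, the sum of $x$ is bounded in absolute value by the weight of the cell.

The interval leading to a move has a sum of absolute value at least $5w_{j-5}$, and it meets at most two cells partially. So it contains whole cells of total weight at least $3w_{j-5}$. These intervals are disjoint. By \eqref{eq:par} and $r_j\ge k^5$, the number of moves is at most
\[
LB_j/B_{j-5}+k^3W/w_{j-5}\le Lr_j^2\lambda^{-10}+k^4r_j<r_j^2/\lambda .\qedhere
\]
\end{proof}

\subsubsection{Gain bound}
\begin{lemma}[bursts are profitable]\label{lem:spec}
On a predictable input, w.h.p.\ the following hold on every day $t$ of a run of \Spec.
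\begin{enumerate}[(i)]
\item Its gain so far is at least $-T^{-99}$.
\item Suppose that the episode has $W_t>kw_K$. Then there is a level $j^*\in(20\sigma,K]$, determined by the input up to day $t$, such that the gain so far is at least $2w_K$ if $j^*$ was drawn.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider stage $h$ in a level-$j$ block, up to some day $t'$. Put $z_s=Z_s-z_0$ and $\xi_s=X_s-d_jZ_s$, where $X$ refers to the counter's run. Let $\nu\le r_j^2/\lambda$ be the number of moves in the stage. Summation by parts and Lemma~\ref{lem:track}(i) give
\[
\sum_sz_{s-1}x_s=\frac{d_j}2(z_{t'}^2-\nu)+\sum_s(z_s-z_{s-1})(\xi_{t'}-\xi_s)\ge\frac{d_j}2(z_{t'}^2-9\nu).
\]
Since $H\ge r_j/(31L)$ and $\lambda=L^3$, we have $9\nu\le H^2/4$. So a complete stage gains at least $\frac38\,2^{h-L}d_jH$, and an incomplete one loses at most $\frac18\,2^{h-L}d_jH$. For $h\ge2$ the previous stage covers this loss. For $h=1$ it is at most $2^{-L}w_j\le T^{-100}$. Summing over the blocks proves (i).

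Call a level-$j$ block $J$ \emph{good} if it is wild on day $t$ and $W_t(J)\le kw_j$. Suppose that $j$ was drawn. By Lemma~\ref{lem:track}(ii), the counter of a good block has not halted by day $t$. When the block became wild, we had $|Z|\ge r_j/20-2\ge LH$, so all $L$ stages were complete. The block therefore contributes at least $\frac38d_jH\ge w_j/(10L)$.

A wild level-$j$ block $J$ that is not good has weight below $W_t(J)/k$. At each level these blocks have total weight at most $W_t/k$. So the good blocks have total weight at least $W_t/2$, and some level $j^*$ carries at least $W_t/(2K)$ of it. If $j^*$ was drawn, the gain is at least $kw_K/(20KL)-T^{-99}\ge2w_K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
Measurability follows from that of the counters, and the memory bound is Proposition~\ref{prop:mem}. The segments and ticks do not depend on the levels drawn.

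By Lemma~\ref{lem:track}(ii), each complete segment has a level $j^*$ as in Lemma~\ref{lem:spec}(ii). These levels do not depend on the draws either. So the probability that no segment of a given complete step draws its $j^*$ is at most $(1-1/K)^{L^2}\le e^{-L}$. Hence w.h.p.\ $\sum u_tx_t$ is at least $w_K=rd/10$ over every complete step, and at least $-1$ over an incomplete one.

By Lemma~\ref{lem:track}(i), a complete step $I$ satisfies $v-4L^2d\le x(I)\le v$. Moreover, $|v|$ and the absolute value of every prefix sum of a step are at most $L^2(r^2/\lambda+2)d\le U$. Thus $y<y_0+U$ between steps, and
\[
X_t\le\sum v+U\le y+G_t+U\le G_t+y_0+2U\le G_t+30Lr^3w_K\le G_t+D .
\]

For the gain, let $\Phi(y)=\int_{-\infty}^yP(z)\,dz$. The function $\ln P$ is nondecreasing and $\eta$-Lipschitz, and $\eta|v|\le1$. So for either sign of $v$,
\[
\Phi(y+v)-\Phi(y)\le P(y)\frac{e^{\eta v}-1}{\eta}\le P(y)(v+\eta v^2)\le P(y)(v+d).
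\]
A complete step that starts with score $y$ therefore gains at least
\[
P(y)\Big[\Big(1-\frac1k\Big)v-4L^2d+\frac{rd}{10k}\Big]\ge\Big(1-\frac1k\Big)\big(\Phi(y+v)-\Phi(y)\big).
\]
A tick lowers $\Phi$ by exactly $U$. Truncating the score at $0$ raises $\Phi$ by at most $\Phi(0)=e^{-L}/\eta\le T^{-190}$. So the complete steps together gain at least
\[
(1-1/k)\big(G_t+\Phi(y)-(T+1)\Phi(0)\big),
\]
where $y$ is the current score. The incomplete step loses at most $P(y)U$. This is at most $(1-1/k)\Phi(y)$, because $\Phi(y)\ge P(y)/\eta=r^2P(y)U$.
\end{proof}

\section{Full algorithm and analysis}\label{sec:full}
\begin{theorem}[Main algorithmic result]\label{thm:main}
There is an absolute constant $C$ such that the following holds. Let $T$ be sufficiently large, $2\le n\le T$ and $S\ge\log^C(n\log T)$. There are $S$-bit algorithms whose regret against any oblivious adversary is, with probability at least $1-T^{-10}$, at most
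\begin{align*}
&T^{C/\log\log T}\left(\sqrt{nT/S}+\sqrt T+T^{2/3}2^{-S/3}\right)&&\text{(clocked),}\\
&T^{C/\log\log T}\left(\sqrt{nT/S}+\sqrt T+T\,2^{-S}\right)&&\text{(stationary).}
\end{align*}
\end{theorem}

\subsection{Full algorithm}
\paragraph{Parameters}
We keep the setting of Section~\ref{sec:block}. Let $\kappa=\lceil K/\sigma\rceil$, and let $\Lambda=\{\min(\alpha\kappa,K):\alpha\in[\sigma]\}$, a set of at most $\sigma$ levels that contains $K$. Put
\[
\Gamma=k^{3\kappa},\qquad Q=2D\Gamma,\qquad R=k^3Q,\qquad M=11nR .
\]
Ticks are counted approximately. Each tick, which is worth $U$, is kept with probability $U/Q$ and then counted as $Q$. By \eqref{eq:mult} with $\eps=1/k$, w.h.p.\ the true worth $G$ and its estimate $\widehat G$ always satisfy
\begin{equation}\label{eq:thin}
|\widehat G-G|\le(G+R)/k .
\end{equation}
The algorithm restarts at each episode. It has two layers.

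\paragraph{The baseline \Rot}
Each block with level in $\Lambda$ draws an independent uniform \emph{challenger} from $[n]$. The episode is cut into \emph{periods}, whose \emph{incumbents} are $1,2,\dots,n,1,2,\dots$ in turn.

In a period with incumbent $a$ we run one copy of \Harv{} for each level in $\Lambda$. Its input is $x_t=\ell_t(a)-\ell_t(i)$, where $i$ is the challenger of the current block at that level. The copy is restarted whenever that block or the period ends. The baseline distribution $\mathbf b_t$ is the average of $(1-p_t)\mathbf e_a+p_t\mathbf e_i$ over the $|\Lambda|$ copies. The period is complete once the estimate $\widehat G$ for all its ticks reaches $R$.

\paragraph{The top layer}
At the start of period $\tau$, the procedure of Lemma~\ref{lem:bandit} below chooses an expert $j_\tau$. A fresh \Harv{} runs through the period on the input $x_t=\langle\mathbf b_t,\ell_t\rangle-\ell_t(j_\tau)$. The algorithm samples $i_t$ from
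\[
\mathbf q_t=(1-p_t)\,\mathbf b_t+p_t\,\mathbf e_{j_\tau}.
\]
When the period ends, the procedure receives the reward $\min\{\widehat G,M\}/M$, where $\widehat G$ is the estimate for the ticks of this run.

\subsection{Analysis of the full algorithm}
The periods depend only on the ticks of \Rot{} and the coins used to count them. So the inputs and intervals of the runs in \Rot{} depend on no drawn level. In the top layer, for a given choice of expert, they depend only on \Rot. All these inputs are predictable, so Theorem~\ref{thm:block} applies.

\subsubsection{Regret analysis}
\begin{proposition}[regret bound]\label{prop:regret}
W.h.p.\ the regret is at most $T^{1+O(1/\sigma)}k^{-K}+2\sqrt{TL}$.
\end{proposition}

Let $I_1,\dots,I_N$ be the periods of an episode. All but possibly the last are complete. The advantage of expert $i$ over the baseline in period $\tau$ is
\[
\rho_\tau(i)=\sum_{t\in I_\tau}\big(\langle\mathbf b_t,\ell_t\rangle-\ell_t(i)\big).
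\]

\begin{lemma}[width and margin]\label{lem:rot}
W.h.p., $\rho_\tau(i)\le M$ for all $\tau$ and $i$. Moreover, $\rho_\tau(a)\le-R/(5\sigma)$ whenever $I_\tau$ is complete and has incumbent $a$.
\end{lemma}
\begin{proof}
Let $G$ be the worth of all ticks of \Rot{} in the period. There are at most $\sigma$ ticks a day, so \eqref{eq:thin} gives $G\le2R$. It also gives $G\ge R/2$ if the period is complete. By Theorem~\ref{thm:block}, $-\rho_\tau(a)\ge G/(2\sigma)-1$. This proves the second claim, and shows that $\rho_\tau(a)\le1$ always.

It remains to prove $x(I_\tau)<10nR$ for $x_t=\ell_t(a)-\ell_t(i)$. Fix experts $a,i$ and any interval $I$ of the episode with $x(I)\ge10nR$. Consider the tree of blocks with levels in $\Lambda\cup\{0\}$. Each node has at most $\Gamma$ children. Call $J$ \emph{heavy} if $x(J\cap I)\ge2D$. The root is heavy, and no day is heavy.

The non-heavy children of a heavy block $J$ contribute at most $2D\Gamma=Q$ to $x(J\cap I)$. They also contribute at most $x(J\cap I)$, since heavy children contribute positively. Expanding heavy blocks from the root downward gives
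\[
\sum_{J\text{ heavy}}\min\{x(J\cap I),Q\}\ge x(I)\ge10nR .
\]
Each heavy block has challenger $i$ independently with probability $1/n$. By \eqref{eq:mult} with $\eps=1/4$, w.h.p.\ the terms with challenger $i$ sum to at least $7.5R-4LQ>4R$. We take a union bound over all $(a,i,I)$.

Now suppose that such an $I$ were a period with incumbent $a$. By Theorem~\ref{thm:block}, a heavy block with challenger $i$ produces ticks worth at least $x(J\cap I)-D\ge x(J\cap I)/2$. Then $G>2R$, a contradiction.
\end{proof}

The next lemma is the standard reduction from bandit feedback to full feedback by uniform exploration.

\begin{lemma}[coarse selection]\label{lem:bandit}
There is a procedure with $\polylog(k)$ bits and the following guarantee. Fix any $N\le T$ and rewards $f_\tau(i)\in[0,1]$, for $\tau\in[N]$ and $i\in[n]$. In round $\tau$ the procedure chooses $j_\tau$ and sees only $f_\tau(j_\tau)$. It does not know $N$. W.h.p., for every $i$,
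\[
\sum_\tau f_\tau(j_\tau)\ge\sum_\tau f_\tau(i)-3N/k-k^{12}.
\]
\end{lemma}
\begin{proof}
Duplicate an expert until there are $k$ experts. In each batch of $k^{10}$ rounds, run a fresh copy $\mathcal A$ of the algorithm of Lemma~\ref{lem:PR} with $\polylog(k)$ space. Its expected regret is at most $k^6$.

In each round, with probability $1/k$, choose a uniform $j\in[k]$ and give $\mathcal A$ the loss vector $\mathbf 1-f_\tau(j)\mathbf e_j$. Otherwise follow $\mathcal A$ and give it the vector $\mathbf 1$. These vectors are independent across rounds and independent of the coins of $\mathcal A$. Coordinate $i$ has mean $1-f_\tau(i)/k^2$.

So over a full batch, the choices of $\mathcal A$ have expected reward at most $k^2\cdot k^6$ below that of expert $i$. Exploration costs at most $k^9$ more. The shortfalls of the full batches are thus independent, have mean at most $2k^9$, and are at most $k^{10}$ in absolute value. By \eqref{eq:add} with $\theta=k^{-11}$, they sum to at most $3N/k+Lk^{11}$. An unfinished batch adds at most $k^{10}$.
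\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:regret}]
Index the coins of the top layer's runs by blocks and days, and fix all randomness except that of Lemma~\ref{lem:bandit}. This fixes the periods. It also fixes the value $\gamma_\tau(i)=\min\{\widehat G,M\}$ that results if $j_\tau=i$, because each period starts a fresh run. Apply Theorem~\ref{thm:block} and \eqref{eq:thin} to each of the $n$ executions in which the top layer always chooses the same expert. W.h.p.\ they then hold for all pairs $(\tau,i)$.

The run for $(\tau,i)$ has $G\ge\rho_\tau(i)-D$. Using \eqref{eq:thin}, $\rho_\tau(i)\le M$ and $D\le R/k$, we get
\begin{equation}\label{eq:reward}
\gamma_\tau(i)\ge\max\{0,\ \rho_\tau(i)-3M/k\}.
\end{equation}
In the other direction, \eqref{eq:thin} gives $G\ge(1-1/k)\gamma_\tau(i)-R/k$. So the run gains at least $(1-1/k)G-1\ge\gamma_\tau(i)-3M/k$ over the baseline. Apply Lemma~\ref{lem:bandit} to $f=\gamma/M$. For each expert $i$, the sum over the episode satisfies
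\[
\sum_t\big(\langle\mathbf q_t,\ell_t\rangle-\ell_t(i)\big)\le\sum_\tau\big(\rho_\tau(i)-\gamma_\tau(i)\big)+\frac{6NM}k+k^{12}M .
\]
By \eqref{eq:reward}, every term of the sum on the right is at most $3M/k$. Expert $i$ is the incumbent of at least $N/n-1$ complete periods. For these, Lemma~\ref{lem:rot} and $\gamma_\tau(i)\ge0$ bound the term by $-R/(5\sigma)$. So the right side is at most
\[
N\Big(\frac{9M}k-\frac R{5\sigma n}\Big)+R+k^{12}M\le k^{13}R .
\]
The coefficient of $N$ is negative because $k>495\sigma n^2$.

There are at most $2LT/B_K$ episodes, and $R=2k^{49}\Gamma w_K$. By \eqref{eq:par}, the total over all episodes is at most
\[
4Lk^{62}\,\Gamma\,w_0\,\lambda^{2K}\cdot Tk^{-K}.
\]
Since $k^K\le B_K\le T$, we have $\lambda^K\le T^{1/\sigma}$ and $\Gamma\le k^3T^{3/\sigma}$. Also $4Lk^{65}w_0\le T^{1/\sigma}$. The total is therefore at most $T^{1+6/\sigma}k^{-K}$. Sampling $i_t$ from $\mathbf q_t$ adds at most $2\sqrt{TL}$, by \eqref{eq:add}.
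\end{proof}

\subsubsection{Memory}
\begin{proposition}[memory bound]\label{prop:memfull}
The algorithm uses at most $K_0\log(3\lambda k)+\sigma^{c_1}$ bits, for an absolute constant $c_1$. It is clocked, and it is stationary if $K_0=K$.
\end{proposition}
\begin{proof}
At most $\sigma+1$ copies of \Harv{} run at once. We also store $\sigma+2$ names of experts, two tick counts, and the state of Lemma~\ref{lem:bandit}. The counts are kept in units of $Q$ and capped at $M/Q$. Now use Theorem~\ref{thm:block} and $\log k=O(\sigma^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $c_0\ge c_1+1$, and take $C$ large in terms of $c_0$.

Suppose first that $\log T<\sigma^{c_0}$. Then $S$ exceeds the $\polylog(nT)$ threshold of Lemma~\ref{lem:PR}, with room for a day counter. That lemma gives regret $\widetilde O(\sqrt{nT/S}+\sqrt T)$. Here, if $S>n$, we use only $\min\{S,n\polylog T\}$ bits and duplicate experts until there are that many.

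Now suppose that $\log T\ge\sigma^{c_0}$, so that $\sigma^{c_1}\le(\log T)/\sigma$. Let $K_0\ge0$ be the largest integer with
\[
K_0\log(3\lambda k)+\sigma^{c_1}\le S\qquad\text{and}\qquad(k^2/\lambda)^{K_0}\le T .
\]
One of these fails for $K_0+1$, and $(3\lambda)^{K_0}\le T^{2/\sigma}$. Hence
\[
k^{K_0}\ge T^{-O(1/\sigma)}\min\{2^S,\sqrt T\}.
\]
For the stationary algorithm take $K=K_0$. For the clocked one take the largest $K\ge K_0$ with $B_K\le T$. In that case $T<B_{K+1}\le k^{3(K+1)-K_0}$, so
\[
k^K\ge(Tk^{K_0})^{1/3}/k .
\]
In both cases Proposition~\ref{prop:memfull} gives the memory bound. Proposition~\ref{prop:regret} gives the regret bound, since $\sigma\ge\log\log T$. If $K\le20\sigma$, the bound $T^{1+6/\sigma}k^{-K}$ exceeds $T$, and always playing expert $1$ meets it. The total failure probability is at most $2e^{-L}T^{10}\le T^{-10}$.
\end{proof}

\begin{remark}
The read-only string can be shortened to $O(\log(nT))$ bits, non-constructively, by Newman's argument \cite{New91}. Round the losses to multiples of $1/T$, which changes the regret by $O(1)$. There are then $(T+1)^{nT}$ inputs. By Hoeffding's inequality, some list of $\poly(nT)$ strings preserves the failure probability on every input to within $T^{-10}$. A random index into this list replaces the string.
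\end{remark}

\section{Lower bound against oblivious adversary}\label{sec:lower}
\begin{theorem}\label{thm:lower}
Let $n\ge2$ and $T\ge5$. For every $S$-bit algorithm there is a loss sequence on which its expected regret is at least $T^{2/3}2^{-S/3}/16$ if it is clocked, and at least $T2^{-S}/256$ if it is stationary.
\end{theorem}

The first bound reflects the threshold of \cite{BGZ21}. Its proof pairs a second moment with the distance between two independent copies, as Paterson et al.\ \cite{PPTWZ09} do for the overhang problem. The second is a finite-horizon form of the arguments in \cite{HC70,LR86}.

\paragraph{Hard distribution}
Let $z_1,\dots,z_T$ be i.i.d.\ bits with mean $\theta$. Put $\ell_t(1)=1-z_t$, and $\ell_t(i)=z_t$ for $i\ge2$. Let $f_t(\theta)=\Pr[i_t=1]$. If $\theta$ is uniform in $\{\frac12-\eps,\frac12+\eps\}$, the expected regret is at least
\begin{equation}\label{eq:lb}
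\eps\sum_{t\le T}\big(1-f_t(\tfrac12+\eps)+f_t(\tfrac12-\eps)\big).
\end{equation}

\begin{lemma}\label{lem:slope}
For a clocked algorithm and $\theta\in[\frac14,\frac34]$, we have $|f_t'(\theta)|\le2(T2^S)^{1/3}$.
\end{lemma}
\begin{proof}
By averaging, we may fix all the randomness of the algorithm. A \emph{node} $v$ is a day before $t$ together with a state. Let $\pi_v$ be the probability of reaching $v$. Let $\Delta_v$ be the difference between the probabilities that $i_t=1$ after reading $1$ and after reading $0$ at $v$. Then $f_t'(\theta)=\sum_v\pi_v\Delta_v$.

Let $\psi_s=\Pr[i_t=1\mid M_s]$. This is a martingale in $[0,1]$, so $\theta(1-\theta)\sum_v\pi_v\Delta_v^2\le\frac14$.

For an independent copy $\psi'$, the process $|\psi_s-\psi'_s|$ is a submartingale whose final mean is at most $\frac12$. When both copies are at $v$, it rises from $0$ to $|\Delta_v|$ with probability $2\theta(1-\theta)$. So $2\theta(1-\theta)\sum_v\pi_v^2|\Delta_v|\le\frac12$.

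Both sums are thus at most $\frac43$. There are at most $T2^S$ nodes, and H\"older's inequality gives
\[
\sum_v\pi_v|\Delta_v|\le\Big(\sum_v\pi_v\Delta_v^2\Big)^{1/3}\Big(\sum_v\pi_v^2|\Delta_v|\Big)^{1/3}(T2^S)^{1/3}\le2(T2^S)^{1/3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For a clocked algorithm take $\eps=(T2^S)^{-1/3}/8$. By Lemma~\ref{lem:slope}, every summand in \eqref{eq:lb} is at least $\frac12$.

For a stationary algorithm take $\eps=2^{-S}/16$ and $\beta=4/T$. Its state is a Markov chain, which we continue past day $T$. Modify the chain so that at each step, with probability $\beta$, it restarts from the initial distribution. The new chain is irreducible on the reachable states. Under its stationary law, expert $1$ is played with probability
\[
\bar f(\theta)=\sum_{t\ge1}\beta(1-\beta)^{t-1}f_t(\theta).
\]
Between the two values of $\theta$, each transition probability changes by a factor of at most $\frac{1+2\eps}{1-2\eps}\le e^{5\eps}$. By Lemma~\ref{lem:tree}, each stationary probability changes by a factor of at most $e^{10\eps2^S}\le2$. Hence $1-\bar f(\frac12+\eps)+\bar f(\frac12-\eps)\ge\frac12$. The days after $T$ have total weight at most $e^{-4}<\frac18$. So the sum in \eqref{eq:lb} is at least $1/(4\beta)=T/16$.
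\end{proof}

\section{Conclusion}\label{sec:con}
We have determined the memory--regret trade-off against an oblivious adversary, up to a factor $T^{o(1)}$, down to $\poly(\log n,\log\log T)$ bits. Three questions remain.
\begin{enumerate}[(i)]
\item By Theorem~\ref{thm:lower}, no stationary algorithm has regret $T^{1-\Omega(1)}$ with $o(\log T)$ bits. Is the date alone enough, with fresh coins in place of the read-only string?
\item Do $O(\log n+\log\log T)$ bits suffice for a clocked algorithm with regret $\poly(n)\,T^{0.67}$?
\item Can the factor $T^{o(1)}$ be made polylogarithmic for stationary algorithms?
\end{enumerate}

\end{document}
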